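\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Ckey}{C_{\operatorname{key}}}
\newcommand{\Ccoh}{C_{\operatorname{coh}}}
\newcommand{\Cpriv}{C_{\operatorname{priv}}}
\begin{document}

\title{\textbf{Classically modulated coherent states cannot attain the
secret-key capacity of the pure-loss channel}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sender who modulates a laser turns the pure-loss bosonic channel into a
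classical-input quantum-output wiretap channel, in which the receiver and the
eavesdropper both get coherent states. Such a sender is known to attain the
classical capacity and the unassisted private capacity of the pure-loss
channel. This paper proves that she cannot attain its secret-key capacity. For
every transmissivity $\eta\in(0,1)$ and mean photon number $N\in(0,\infty]$,
her key rate at vanishing error falls short by at least
$\frac{N}{N+1}\,\eta^{2}(1-\eta)/8$ nats per channel use. This holds for any
adaptive modulation, any quantum receiver, and unlimited two-way public
discussion. For fixed $N$ and $\eta\rightarrow1$, the shortfall is determined
to leading order: it is asymptotically the whole difference between the
secret-key capacity and the unassisted private capacity. The proof rests on
the subharmonicity of coherent-state log-likelihoods and on a formula for the
derivatives of the Holevo information in terms of a family of quantum
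estimation errors.
\end{abstract}

\section{Introduction}

Public discussion changes what is possible over a wiretap channel. Without it,
Alice can send a private message to Bob only if his channel has some advantage
over that of the eavesdropper Eve \cite{W75}. With it, they can often agree on
a secret key even when Eve's channel is the better one. For a classical channel
whose two outputs $B$ and $E$ are independent given the input $X$, the best key
rate is \cite{M93,AC93}
\begin{equation}
\max_{p_{X}}I(X;B|E). \label{eq:AC}
\end{equation}

The optical counterpart of such a channel is the pure-loss bosonic channel
driven by a laser. If the transmissivity is $\eta$ and Alice sends a coherent
state of amplitude $\alpha\in\mathbb{C}$, then the outputs are
\begin{equation}
\alpha\rightarrow|\sqrt{\eta}\,\alpha\rangle_{B}\otimes
|\sqrt{1-\eta}\,\alpha\rangle_{E}. \label{eq:channel}
\end{equation}
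This is a classical-input quantum-output (cq) wiretap channel
\cite{D05,CWY04} with pure product outputs. Wilde \cite{W17} derived
second-order achievable private rates for such channels, and he measured a
binary coherent-state code against the capacity available to an unrestricted
sender. In the absence of public discussion, nothing is lost asymptotically by
using a laser, provided that all amplitudes are allowed. At mean photon number
$N$, coherent states attain the classical capacity \cite{GGL04}, and for
$\eta\geq1/2$ they attain the private capacity \cite{GSE08,WQ18}
\begin{equation}
\Cpriv(\eta,N)=g(\eta N)-g((1-\eta)N), \label{eq:priv}
\end{equation}
where $g(x)\equiv(x+1)\ln(x+1)-x\ln x$.

It is natural to ask whether the same is true of key distribution. With two-way
public discussion and an unrestricted sender, the secret-key capacity is
\begin{equation}
\Ckey(\eta,N)=g(N)-g((1-\eta)N),\qquad\Ckey(\eta,\infty)=-\ln(1-\eta).
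\label{eq:key}
\end{equation}
Achievability goes back to \cite{PGBL09}. After a first upper bound in
\cite{TGW14}, the unconstrained value, known as the PLOB bound, was established
in \cite{PLOB17} (see also \cite{WTB17}), and the finite-energy value was
established recently in \cite{P26,FMGL26}. The known protocols that attain
\eqref{eq:key} use entanglement or squeezing, while most implemented protocols
use laser light. Key rates have been computed for many particular
coherent-state protocols, with homodyne and heterodyne receivers \cite{G05},
photon counters \cite{KWW14}, and optimized state-discrimination receivers
\cite{NJOB23}. These calculations do not limit what a general receiver could
do, and I am not aware of an earlier upper bound below \eqref{eq:key} that
covers all coherent-state protocols. In fact, the classical theory suggests
that there should be none: for the channel in \eqref{eq:channel} with Gaussian
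amplitudes, $I(X;B|E)=H(BE)-H(E)$ is exactly $\Ckey(\eta,N)$.

The main contribution of this paper is a proof that there is always a gap. Let
$\Ccoh(\eta,N)$ be the best key rate, at vanishing error, of a sender who
prepares each pulse in a coherent state determined by her classical data. Bob
may have a quantum computer, and the public discussion is unlimited. For all
$\eta\in(0,1)$ and $N\in(0,\infty]$, I prove that
\begin{equation}
\Ccoh(\eta,N)\leq\Ckey(\eta,N)-\frac{N}{N+1}\cdot\frac{\eta^{2}(1-\eta)}{8}.
\label{eq:intro-gap}
\end{equation}
This is a simplified form of Theorem~\ref{thm:main}. The full bound is tight to
leading order at low loss, where for each fixed $N$ it gives
\begin{equation}
\lim_{\eta\rightarrow1}
\frac{\Ccoh(\eta,N)-\Cpriv(\eta,N)}{\Ckey(\eta,N)-\Cpriv(\eta,N)}=0.
\label{eq:intro-low-loss}
\end{equation}
In that limit, a laser captures a vanishing fraction of the benefit that public
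discussion offers to an unrestricted sender.

The bound in \eqref{eq:intro-gap} is proved against an eavesdropper who only
collects the lost light. It therefore applies to any point-to-point quantum key
distribution protocol in which Alice sends coherent states to Bob, such as the
decoy-state protocols and the Gaussian or discretely modulated coherent-state
protocols, however the receiver and the postprocessing are designed. It also
shows that the formula in \eqref{eq:AC} fails for cq wiretap channels, even
when the outputs are pure and independent given the input.

The proof introduces a fictitious observer, a device due to Gohari and
Anantharam in the classical setting \cite{GA10}. This observer sees
$Z=\alpha+\zeta$, where $\zeta$ is complex Gaussian noise of unit variance, as
if she had heterodyned a copy of each pulse before it entered the channel. If
$K$ is the key and $F$ the public transcript, then
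\begin{equation}
H(K|FE)=H(K|FZ)+\left[I(K;Z|F)-I(K;E|F)\right]. \label{eq:split}
\end{equation}
To bound the first term, I use the fact that the probability of any outcome of
Bob's, as a function of the amplitudes, is a Gaussian times the squared norm of
a holomorphic function. Its logarithm therefore cannot drop by much, on
average, when $\alpha$ is replaced by $Z$. This remains true no matter how Bob
measures or what Alice tells him.

To bound the second term, I deform Eve's system continuously into $Z$. For
classical Gaussian channels, the derivative of the mutual information along such
a path is a minimum mean-square error \cite{GSV05}, a fact that has been used
for wiretap converses \cite{BLPS09}. For coherent states, the derivative turns
out to be an integral of mean-square errors over a parameter
$\theta\in(0,1)$, which weights the two possible orderings of a non-Hermitian
estimator. If each $\theta$ is bounded separately, then the two terms in
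\eqref{eq:split} add up to exactly $\Ckey(\eta,N)$ per channel use. Equality
would require the error of someone who knows the key to fall from its largest
value to zero as $\theta$ crosses $1-\eta$. The errors cannot depend on
$\theta$ in this way, and that is the source of the gap.

The paper is organized as follows. Section~\ref{sec:prelim} collects notation
and elementary tools. Section~\ref{sec:protocols} defines the protocols and
bounds the first term in \eqref{eq:split}, and Section~\ref{sec:compare} bounds
the second. Section~\ref{sec:main} combines the two bounds and evaluates the
result. Section~\ref{sec:concl} concludes with some open questions.

\section{Preliminaries\label{sec:prelim}}

Logarithms are natural and Hilbert spaces are separable. Throughout,
$\eta\in(0,1)$, and
\begin{equation}
\lambda\equiv1-\eta
\end{equation}
is the fraction of the light that goes to Eve. For $N=\infty$, every explicit
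function of $N$ is read as its limit; for example, $N\ln(1+1/N)=1$.

\bigskip

\textbf{Coherent states.} Let $a_{1},\ldots,a_{n}$ be the annihilation
operators of $n$ modes. For $z\in\mathbb{C}^{n}$ with Euclidean norm $|z|$,
\begin{equation}
|z\rangle\equiv e^{-|z|^{2}/2}\exp\Big(\sum_{i}z_{i}a_{i}^{\dag}\Big)|0\rangle,
\qquad a_{i}|z\rangle=z_{i}|z\rangle.
\end{equation}
The vector $(a_{i}-z_{i})^{\dag}|z\rangle$ has unit norm and is orthogonal to
$|z\rangle$. Any finite set of distinct coherent states is linearly
independent. The symbol $\zeta$ always denotes a random vector in
$\mathbb{C}^{n}$ with density $\gamma(z)\equiv\pi^{-n}e^{-|z|^{2}}$,
independent of all other data, so that $\E|\zeta|^{2}=n$.

\bigskip

\textbf{Continuity of conditional entropy.} Let $U$ be a classical register
with $M$ values, and let $Q$ be any system, which may have quantum and
continuous classical parts. If
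$\frac{1}{2}\Vert\rho_{UQ}-\sigma_{UQ}\Vert_{1}\leq\varepsilon\leq1$, then
\cite{Win16,Shi17}
\begin{equation}
\left|H(U|Q)_{\rho}-H(U|Q)_{\sigma}\right|\leq2\varepsilon\ln M+g(\varepsilon).
\label{eq:AFW}
\end{equation}

\bigskip

\textbf{Sub-mean-value inequality.} The next lemma is a standard consequence of
Jensen's formula.

\begin{lemma}
\label{lem:submean}Let $h$ be an entire function from $\mathbb{C}^{n}$ to a
Hilbert space, with $\ln\Vert h(z)\Vert\leq C(1+|z|^{2})$ for some constant
$C$. Then $\E\ln\Vert h(z+\zeta)\Vert\geq\ln\Vert h(z)\Vert$ for every $z$.
\end{lemma}

\begin{proof}
We can assume that $h(z)\neq0$. Let $v=h(z)/\Vert h(z)\Vert$. For fixed
$\zeta$, the function $w\mapsto\langle v,h(z+w\zeta)\rangle$ is entire on
$\mathbb{C}$. Hence the average of its log-modulus over $|w|=1$ is at least the
value at $w=0$, which is $\ln\Vert h(z)\Vert$. Now use
$|\langle v,h\rangle|\leq\Vert h\Vert$ and take the expectation, noting that
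$w\zeta$ has the same distribution as $\zeta$.
\end{proof}

\textbf{Reweighting inequality.} Let $0<\vartheta\leq\lambda$. Suppose that $u$
and $v$ are non-negative functions on $[\vartheta,1)$, that $v$ and $uv$ are
integrable, and that $u$ is non-decreasing. Since
$(\theta-\lambda)(u(\theta)-u(\lambda))\geq0$,
\begin{equation}
\int_{\vartheta}^{1}(\theta-\lambda)\,v(\theta)\,d\theta\geq0
\quad\Longrightarrow\quad
\int_{\vartheta}^{1}(\theta-\lambda)\,v(\theta)u(\theta)\,d\theta\geq0.
\label{eq:reweight}
\end{equation}

\section{Secret key agreement with coherent states\label{sec:protocols}}

\subsection{Definition of the coherent-state secret-key capacity}

A coherent-state protocol consists of $n$ uses of the channel in
\eqref{eq:channel}, interleaved with finitely many public messages in both
directions. The messages have countable alphabets, and $F$ denotes the complete
transcript. The parties act as follows.

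\begin{itemize}
\item Alice holds a private random variable $R$, with an arbitrary
distribution. Each of her messages, each amplitude $\alpha_{i}$, and her final
key $K\in\{1,\ldots,M\}$ is a measurable function of $R$ and of the transcript
up to that time.

\item Bob has a quantum memory, initially independent of $R$, to which the
output modes are added as they arrive. He produces each of his messages, and
finally his key $\hat{K}\in\{1,\ldots,M\}$, by an arbitrary quantum instrument
that may depend on the transcript up to that time.

\item Eve receives $F$ and her $n$ output modes, denoted together by $E$.
\end{itemize}

\noindent Write $\alpha=(\alpha_{1},\ldots,\alpha_{n})=\alpha(R,F)$. The
protocol is an $(n,M,N,\varepsilon)$ protocol if $\E|\alpha|^{2}\leq nN$ and
\begin{equation}
\frac{1}{2}\left\Vert\rho_{K\hat{K}FE}-\frac{1}{M}\sum_{k=1}^{M}
|kk\rangle\langle kk|_{K\hat{K}}\otimes\sigma_{FE}\right\Vert_{1}
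\leq\varepsilon \label{eq:error}
\end{equation}
for some state $\sigma_{FE}$. This is the key-agreement version of the single
privacy error used in \cite{W17}. For $N=\infty$ the amplitudes are not
constrained at all. The capacity $\Ccoh(\eta,N)$ is the supremum of
$\liminf_{n}\frac{1}{n}\ln M_{n}$ over sequences of
$(n,M_{n},N,\varepsilon_{n})$ protocols with $\varepsilon_{n}\rightarrow0$.

Mixtures of coherent states, such as thermal light or phase-randomized pulses,
are covered by including the mixing variable in $R$. What the definition
excludes is light that is not such a mixture, and light that is entangled with
a system kept by Alice. Since the outputs in \eqref{eq:channel} are in a
product state, Bob's operations do not affect $E$ once the amplitudes are
given. Conditioned on $(R,F,\hat{K})$, Eve's modes are thus in the state
$|\sqrt{\lambda}\,\alpha\rangle$.

\subsection{Upper bound on the key hidden from a heterodyne observer}

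The main result of this section limits the correlation between the keys that
remains once the transcript and $Z\equiv\alpha+\zeta$ are known. The variable
$Z$ is used only in the analysis and has no effect on the protocol.

\begin{proposition}
\label{prop:het}Every $(n,M,N,\varepsilon)$ protocol with $N\in(0,\infty]$
satisfies
\begin{equation}
I(K;\hat{K}|FZ)\leq n\,\eta N\ln(1+1/N)+o(n),
\end{equation}
where the $o(n)$ term depends only on $n$, $\eta$, and $N$, and is zero for
$N=\infty$.
\end{proposition}

\begin{proof}
Let $Y\equiv(F,\hat{K})$. A value $y=(f,\hat{k})$ determines a sequence of
completely positive maps on Bob's side. Composing them and taking the trace
gives an operator $0\leq\Lambda_{y}\leq I$ on his $n$ received modes, which
does not depend on $R$. Define
\begin{equation}
W_{y}(z)\equiv\langle\sqrt{\eta}z|\Lambda_{y}|\sqrt{\eta}z\rangle.
\end{equation}
Let $\mathbf{1}_{r}(f)$ be one if Alice's messages in $f$ are those she would
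send when $R=r$, and zero otherwise. Then
$\Pr\{Y=y|R=r\}=\mathbf{1}_{r}(f)W_{y}(\alpha(r,f))$. Moreover, for all $r$,
$w\in\mathbb{C}$, and $z\in\mathbb{C}^{n}$,
\begin{equation}
\sum_{y}\mathbf{1}_{r}(f)\,W_{y}\big(w(\alpha(r,f)+z)\big)=1,
\label{eq:normalized}
\end{equation}
because the summands are the outcome probabilities of the protocol in which
Alice sends $w(\alpha_{i}+z_{i})$ in place of $\alpha_{i}$.

We can write $W_{y}(z)=e^{-\eta|z|^{2}}\Vert h_{y}(z)\Vert^{2}$, where
\begin{equation}
h_{y}(z)\equiv\Lambda_{y}^{1/2}
\exp\Big(\sqrt{\eta}\sum_{i}z_{i}a_{i}^{\dag}\Big)|0\rangle
=\sum_{j=0}^{\infty}h_{y,j}(z)
\end{equation}
and $h_{y,j}$ is a vector-valued homogeneous polynomial of degree $j$.
Lemma~\ref{lem:submean} applies to $h_{y}$ and to each $h_{y,j}$. For $q>0$,
define also the phase average
\begin{equation}
W_{y}^{q}(z)\equiv\int_{0}^{2\pi}\frac{d\phi}{2\pi}\,W_{y}(\sqrt{q}e^{i\phi}z)
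=e^{-q\eta|z|^{2}}\sum_{j=0}^{\infty}q^{j}\Vert h_{y,j}(z)\Vert^{2}.
\label{eq:phase-average}
\end{equation}

Let $\widetilde{W}_{y}$ stand for either $W_{y}$ or $W_{y}^{q}$. By
\eqref{eq:normalized}, the expression
\begin{equation}
\mathbf{1}_{r}(f)\,\gamma(z-\alpha(r,f))\,\widetilde{W}_{y}(z)
\label{eq:reference}
\end{equation}
is a conditional probability density for $(Y,Z)$ given $R=r$. It is a function
of $(r,f,z)$ times a function of $(\hat{k},f,z)$, so that $K$ and $\hat{K}$ are
independent given $(F,Z)$ under the distribution that it defines. A classical
conditional mutual information is at most the relative entropy to any
distribution with this independence property. The true density is
\eqref{eq:reference} with $W_{y}(\alpha(r,f))$ as its last factor, and so
\begin{equation}
I(K;\hat{K}|FZ)\leq
\E\ln\frac{W_{Y}(\alpha)}{\widetilde{W}_{Y}(\alpha+\zeta)}.
\label{eq:CMI-bound}
\end{equation}
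Here and below, expectations refer to the true distribution, under which
$\zeta$ is independent of $(\alpha,Y)$.

For $N=\infty$, take $\widetilde{W}=W$ and average over $\zeta$ first. The
Gaussian factors contribute $\eta n$. The remaining factors contribute at most
zero by Lemma~\ref{lem:submean}, which proves the claim in this case.

Now let $N<\infty$ and set $T\equiv\eta|\alpha|^{2}$. Fix $\delta\in(0,1)$ and
let $\pi_{j}\equiv(1-e^{-\delta^{2}/2})e^{-j\delta^{2}/2}$. These weights sum
to one, so by the triangle inequality there is a $j$ with
$\Vert h_{Y,j}(\alpha)\Vert\geq\pi_{j}\Vert h_{Y}(\alpha)\Vert$. Let $J$ be the
least such $j$. With $C_{\delta}\equiv-2\ln(1-e^{-\delta^{2}/2})$, we have
\begin{equation}
\Vert h_{Y,J}(\alpha)\Vert^{2}\geq
e^{-\delta^{2}J-C_{\delta}}\Vert h_{Y}(\alpha)\Vert^{2}. \label{eq:J}
\end{equation}
We first bound $\E J$. Taking $q=e^{\delta}$, using \eqref{eq:normalized} with
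$z=0$, and keeping only the term $j=J$ in \eqref{eq:phase-average}, we find
that
\begin{equation}
1\geq\E\,\frac{W_{Y}^{q}(\alpha)}{W_{Y}(\alpha)}
\geq\E\exp\left((\delta-\delta^{2})J-(e^{\delta}-1)T-C_{\delta}\right).
\end{equation}
Since $e^{x}\geq1+x$, it follows that
\begin{equation}
(\delta-\delta^{2})\,\E J\leq(e^{\delta}-1)\,\E T+C_{\delta}. \label{eq:EJ}
\end{equation}
Next take $q=N/(N+1)$ and $\widetilde{W}=W^{q}$ in \eqref{eq:CMI-bound}. Again
keep only the term $j=J$, apply Lemma~\ref{lem:submean} to $h_{Y,J}$, and use
\eqref{eq:J} and \eqref{eq:EJ}. This gives
\begin{align}
I(K;\hat{K}|FZ)
&\leq q\eta n-(1-q)\,\E T+\left(\ln(1/q)+\delta^{2}\right)\E J+C_{\delta}\\
&\leq q\eta n+\left(\kappa_{\delta}-(1-q)\right)\E T+C_{\delta}^{\prime},
\qquad
\kappa_{\delta}\equiv\left(\ln(1/q)+\delta^{2}\right)
\frac{e^{\delta}-1}{\delta-\delta^{2}},
\end{align}
where $C_{\delta}^{\prime}$ depends only on $\delta$ and $N$. Because
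$\kappa_{\delta}\geq\ln(1/q)\geq1-q$, we can substitute $\E T\leq\eta nN$.
Since $q=(1-q)N$, the result is $n\eta N\kappa_{\delta}+C_{\delta}^{\prime}$.
Finally, $\kappa_{\delta}\rightarrow\ln(1+1/N)$ as $\delta\rightarrow0$.
\end{proof}

\section{Comparing the heterodyne observer with the eavesdropper
\label{sec:compare}}

We now bound how much more the observer can learn than Eve. This is a converse
for an ordinary cq wiretap channel, with outputs $Z$ and $E$, and it has to
hold for amplitudes that are arbitrarily correlated across the $n$ modes.

\subsection{Definition and properties of the estimation errors}

In this subsection, $N$ is finite, $\alpha\in\mathbb{C}^{n}$ and $V$ are
jointly distributed random variables with finitely many values, and
$\E|\alpha|^{2}\leq nN$. For $t,s\geq0$, let $Z_{t}\equiv\sqrt{t}\,\alpha+\zeta$,
and let $E_{s}$ be a system in the state
$\varphi\equiv|\sqrt{s}\,\alpha\rangle$. The Holevo information of an observer
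who holds both, given the side information $V$, is
\begin{equation}
\chi_{V}(t,s)\equiv I(\alpha;Z_{t}E_{s}|V).
\end{equation}

Fix $t,s>0$. An \textit{estimator} is a tuple $X=(X_{1},\ldots,X_{n})$ of
operators on $E_{s}$, in which $X_{i}$ is a constant multiple of $a_{i}$ plus a
bounded operator that depends measurably on $(V,Z_{t})$, and for which
$\E\Vert X_{i}\varphi\Vert^{2}$ and $\E\Vert X_{i}^{\dag}\varphi\Vert^{2}$ are
finite. Estimators form a vector space, and they need not correspond to
measurements. For $\theta\in(0,1)$, define
\begin{align}
\mathcal{R}_{\theta}(X)&\equiv\sum_{i=1}^{n}\E\left[
(1-\theta)\Vert(X_{i}-\alpha_{i})\varphi\Vert^{2}
+\theta\Vert(X_{i}-\alpha_{i})^{\dag}\varphi\Vert^{2}\right],
\label{eq:risk}\\
m_{V}(\theta)&\equiv\inf_{X}\mathcal{R}_{\theta}(X).
\end{align}
The dependence on $(t,s)$ is left implicit. The symmetric ordering $\theta=1/2$
is that of Personick's Bayesian estimator \cite{Per71}, and the extreme
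orderings are those behind the right logarithmic derivative \cite{YL73}.

The following lemma extends the relation between mutual information and
mean-square error from \cite{GSV05}. Its proof, a direct calculation, is in
Appendix~\ref{app:derivatives}.

\begin{lemma}
\label{lem:derivatives}The function $\chi_{V}$ is continuously differentiable
for $t,s>0$, and
\begin{equation}
\frac{\partial\chi_{V}}{\partial t}=\int_{0}^{1}m_{V}(\theta)\,d\theta,\qquad
\frac{\partial\chi_{V}}{\partial s}
=\int_{0}^{1}\frac{m_{V}(\theta)}{\theta}\,d\theta.
\end{equation}
\end{lemma}

The next lemma says that $m_{V}(\theta)$ lies between $0$ and $nc(\theta)$,
where
\begin{equation}
c(\theta)\equiv\frac{1}{1/N+t+s/\theta},
\end{equation}
and that it cannot approach either bound abruptly as $\theta$ increases.

\begin{lemma}
\label{lem:monotone}The two functions
\begin{equation}
\theta\mapsto\frac{m_{V}(\theta)}{1-\theta}\qquad\text{and}\qquad
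\theta\mapsto\theta\left[nc(\theta)-m_{V}(\theta)\right]
\end{equation}
are non-negative and non-decreasing on $(0,1)$.
\end{lemma}

\begin{proof}
For each $X$, the quantity $\mathcal{R}_{\theta}(X)/(1-\theta)$ is non-negative
and non-decreasing in $\theta$. So is its infimum, which proves the first claim.

For the second, we expand around a linear estimator, as in the classical
identity relating Bayes risk to Fisher information \cite{B71}. Abbreviate
$c=c(\theta)$, and define
\begin{equation}
X_{i}^{0}\equiv c\left(\sqrt{t}\,(Z_{t})_{i}+\frac{\sqrt{s}}{\theta}a_{i}\right),
\qquad\xi_{i}\equiv\sqrt{t}\,\zeta_{i}-\frac{\alpha_{i}}{N},
\qquad b_{i}\equiv a_{i}-\sqrt{s}\,\alpha_{i}.
\end{equation}
Then $X_{i}^{0}-\alpha_{i}=c\,(\xi_{i}+\sqrt{s}\,b_{i}/\theta)$. Recall that
$b_{i}\varphi=0$ and that $b_{i}^{\dag}\varphi$ is a unit vector orthogonal to
$\varphi$. Therefore
\begin{equation}
\mathcal{R}_{\theta}(X^{0})
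=c^{2}\left(nt+\frac{\E|\alpha|^{2}}{N^{2}}+\frac{ns}{\theta}\right)
=nc-c^{2}e_{0},\qquad e_{0}\equiv\frac{nN-\E|\alpha|^{2}}{N^{2}}\geq0.
\end{equation}
Every estimator can be written as $X=X^{0}-(c/\theta)Y$ for an estimator $Y$.
The cross term in $\mathcal{R}_{\theta}(X)$ is $-(2c^{2}/\theta)\re\ell(Y)$,
where
\begin{align}
\ell(Y)&\equiv\sum_{i}\E\left[(1-\theta)\langle Y_{i}\varphi,\xi_{i}\varphi\rangle
+\theta\left\langle\big(\bar{\xi}_{i}+\sqrt{s}\,b_{i}^{\dag}/\theta\big)\varphi,
Y_{i}^{\dag}\varphi\right\rangle\right]\\
&=\sum_{i}\E\left\langle\big(\bar{\xi}_{i}+\sqrt{s}\,b_{i}^{\dag}\big)\varphi,
Y_{i}^{\dag}\varphi\right\rangle.
\end{align}
The functional $\ell$ does not depend on $\theta$. Optimizing over $Y$, we get
\begin{multline}
\theta\left[nc(\theta)-m_{V}(\theta)\right]\\
=c(\theta)^{2}\left[\theta e_{0}+\sup_{Y}\left\{2\re\ell(Y)
-\sum_{i}\E\left(\frac{1-\theta}{\theta}\Vert Y_{i}\varphi\Vert^{2}
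+\Vert Y_{i}^{\dag}\varphi\Vert^{2}\right)\right\}\right].
\end{multline}
The expression in square brackets is non-negative, as we see by taking $Y=0$,
and it is non-decreasing in $\theta$. The same holds for $c(\theta)^{2}$.
\end{proof}

\subsection{Upper bound on the difference of Holevo informations}

Call a number $\vartheta\in(0,\lambda]$ \textit{admissible} if
\begin{align}
\int_{\vartheta}^{1}(\theta-\lambda)\frac{1-\theta}{\theta}\,d\theta
&=\frac{(1-\vartheta)^{2}}{2}+\lambda(1-\vartheta+\ln\vartheta)\geq0,
\label{eq:adm-1}\\
\int_{\vartheta}^{1}(\theta-\lambda)\frac{1}{\theta^{2}}\,d\theta
&=\ln\frac{1}{\vartheta}-\lambda\,\frac{1-\vartheta}{\vartheta}\geq0.
\label{eq:adm-2}
\end{align}
Both integrals are strictly positive at $\vartheta=\lambda$, so there are
always admissible values below $\lambda$. Define
\begin{equation}
L(\theta)\equiv\ln\frac{\theta(N+1)}{\theta+\lambda N},
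\end{equation}
which is $\ln(\theta/\lambda)$ for $N=\infty$. It has the same sign as
$\theta-\lambda$.

\begin{proposition}
\label{prop:difference}Let $N\in(0,\infty]$. Let $K$, $F$, and
$\alpha\in\mathbb{C}^{n}$ be jointly distributed, with $K$ finite-valued, $F$
countably valued, and $\E|\alpha|^{2}\leq nN$. Let $Z=\alpha+\zeta$, and let
$E$ be in the state $|\sqrt{\lambda}\,\alpha\rangle$. Then, for every
admissible $\vartheta$,
\begin{equation}
I(K;Z|F)-I(K;E|F)\leq n\int_{\vartheta}^{1}L(\theta)\,d\theta.
\label{eq:difference}
\end{equation}
\end{proposition}

\begin{proof}
We first reduce to finitely many values. Suppose that $K$ has $M$ values.
Merging values of $F$ of total probability $p$ into one symbol changes each
mutual information by at most $p\ln M$, so we can take $F$ to be finite-valued.
Next, round the real and imaginary parts of each $\alpha_{i}$ toward zero to a
finite grid. This does not increase the energy. As the grid becomes finer and
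wider, the joint state of $KFZE$ converges in trace norm by dominated
convergence, and both mutual informations converge by \eqref{eq:AFW}. So we can
take $\alpha$ to be finite-valued. Its energy is then finite, and the case
$N=\infty$ follows from the others by letting $N\rightarrow\infty$.

Consider the path $s=\lambda(1-t)$ for $t\in[0,1]$, and let
\begin{equation}
G(t)\equiv I(K;Z_{t}E_{s}|F)=\chi_{F}(t,s)-\chi_{FK}(t,s).
\end{equation}
The equality holds by the chain rule, because $Z_{t}E_{s}$ depends on $(K,F)$
only through $\alpha$. The function $G$ is continuous on $[0,1]$ by
\eqref{eq:AFW}, and the left-hand side of \eqref{eq:difference} is
$G(1)-G(0)$. For $t\in(0,1)$, Lemma~\ref{lem:derivatives} gives
\begin{equation}
G^{\prime}(t)=\int_{0}^{1}(\theta-\lambda)\,
\frac{m_{F}(\theta)-m_{FK}(\theta)}{\theta}\,d\theta.
\end{equation}
An estimator is free to ignore $K$, so that $m_{FK}\leq m_{F}$. The integrand
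is thus non-positive for $\theta<\vartheta$. Discarding that range, we obtain
\begin{multline}
G^{\prime}(t)\leq\int_{\vartheta}^{1}(\theta-\lambda)\frac{nc(\theta)}{\theta}\,d\theta
-\int_{\vartheta}^{1}(\theta-\lambda)\frac{1}{\theta^{2}}\cdot
\theta\left[nc(\theta)-m_{F}(\theta)\right]d\theta\\
-\int_{\vartheta}^{1}(\theta-\lambda)\frac{1-\theta}{\theta}\cdot
\frac{m_{FK}(\theta)}{1-\theta}\,d\theta.
\end{multline}
The last two integrals are non-negative, by Lemma~\ref{lem:monotone}, the
admissibility of $\vartheta$, and \eqref{eq:reweight}. It remains to integrate
the first over $t$, for which we use
\begin{equation}
\int_{0}^{1}(\theta-\lambda)\frac{c(\theta)}{\theta}\,dt
=\int_{0}^{1}\frac{(\theta-\lambda)\,dt}{\theta/N+\lambda+t(\theta-\lambda)}
=L(\theta).
\end{equation}
This proves \eqref{eq:difference}.
\end{proof}

\section{Upper bound on the coherent-state secret-key capacity\label{sec:main}}

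We can now state and prove the main result.

\begin{theorem}
\label{thm:main}Let $\eta\in(0,1)$, $\lambda=1-\eta$, and $N\in(0,\infty]$. For
every $\vartheta\in(0,\lambda]$ satisfying
\eqref{eq:adm-1}--\eqref{eq:adm-2},
\begin{equation}
\Ccoh(\eta,N)\leq\Ckey(\eta,N)
-\lambda\int_{\vartheta/\lambda}^{1}\ln\frac{x+N}{x(N+1)}\,dx.
\label{eq:main}
\end{equation}
In particular,
\begin{equation}
\Ccoh(\eta,N)\leq\Ckey(\eta,N)-\frac{N}{N+1}\cdot\frac{\eta^{2}(1-\eta)}{8}.
\label{eq:main-simple}
\end{equation}
\end{theorem}

\begin{proof}
Consider an $(n,M,N,\varepsilon)$ protocol. From \eqref{eq:error} and
\eqref{eq:AFW}, we have $H(K|FE)\geq(1-2\varepsilon)\ln M-2\ln2$. From
\eqref{eq:error} and Fano's inequality, we have
$H(K|FZ)\leq I(K;\hat{K}|FZ)+\varepsilon\ln M+\ln2$. Inserting these in
\eqref{eq:split} and applying Propositions~\ref{prop:het} and
\ref{prop:difference}, we get
\begin{equation}
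(1-3\varepsilon)\ln M\leq n\left[\eta N\ln(1+1/N)
+\int_{\vartheta}^{1}L(\theta)\,d\theta\right]+3\ln2+o(n).
\label{eq:finite-n}
\end{equation}
So the expression in square brackets is an upper bound on $\Ccoh(\eta,N)$.

To evaluate it, let $N$ be finite, and note that
$g(x)=\int_{0}^{1}\ln(1+x/\theta)\,d\theta=\ln(1+x)+x\ln(1+1/x)$. Hence
\begin{align}
\int_{0}^{1}L(\theta)\,d\theta&=\ln(N+1)-g(\lambda N),\\
\int_{0}^{\lambda}L(\theta)\,d\theta
&=-\lambda\int_{0}^{1}\ln\frac{x+N}{x(N+1)}\,dx=-\lambda N\ln(1+1/N).
\label{eq:lower-part}
\end{align}
Subtracting the second line from the first gives the identity
\begin{equation}
\eta N\ln(1+1/N)+\int_{\lambda}^{1}L(\theta)\,d\theta=g(N)-g(\lambda N)
=\Ckey(\eta,N),
\end{equation}
which extends to $N=\infty$ by taking the limit. The remaining part of the
integral in \eqref{eq:finite-n}, over $[\vartheta,\lambda]$, is the last term
of \eqref{eq:main} after the substitution $\theta=\lambda x$.

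For \eqref{eq:main-simple}, let $w\equiv\eta\lambda/2$ and
$\vartheta\equiv\lambda-w$, so that $\vartheta\geq\lambda^{2}$ and
$\vartheta\geq\lambda/2$. In \eqref{eq:adm-1}, the range $[\lambda,1]$
contributes at least $\eta^{3}/6$, and the range $[\vartheta,\lambda]$
contributes a negative amount of magnitude at most
\begin{equation}
\frac{1}{\vartheta}\int_{0}^{w}u(\eta+u)\,du
=\frac{\lambda^{2}\eta^{3}}{\vartheta}\left(\frac{1}{8}+\frac{\lambda}{24}\right)
\leq\frac{\eta^{3}}{6}.
\end{equation}
In \eqref{eq:adm-2}, the positive part is at least $\eta^{2}/2$, and the
negative part has magnitude at most $w^{2}/(2\vartheta^{2})\leq\eta^{2}/2$.
Thus $\vartheta$ is admissible. Finally, $\ln y\geq1-1/y$ implies that
\begin{equation}
\ln\frac{x+N}{x(N+1)}\geq\frac{N(1-x)}{x+N}\geq\frac{N}{N+1}(1-x)
\end{equation}
for $x\in(0,1]$. Integrating over $[1-\eta/2,1]$ gives \eqref{eq:main-simple}.
\end{proof}

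\subsection{Low-loss asymptotics}

When the loss is small, $\vartheta$ can be a small fraction of $\lambda$, and
Theorem~\ref{thm:main} determines the gap to leading order.

\begin{corollary}
For each fixed $N\in(0,\infty]$,
\begin{equation}
\lim_{\eta\rightarrow1}\frac{\Ckey(\eta,N)-\Ccoh(\eta,N)}{1-\eta}
=\lim_{\eta\rightarrow1}\frac{\Ckey(\eta,N)-\Cpriv(\eta,N)}{1-\eta}
=N\ln(1+1/N).
\end{equation}
In particular, \eqref{eq:intro-low-loss} holds.
\end{corollary}

\begin{proof}
The difference $\Ckey-\Cpriv$ is $g(N)-g(\eta N)$, or $-\ln\eta$ for
$N=\infty$, and this gives the second limit. The rate in \eqref{eq:priv} is the
Holevo information difference of a Gaussian ensemble of coherent states, and it
is achieved by wiretap codes built from those states \cite{GSE08,WQ18}. Sending
a uniformly random message with such a code generates a key, so that
$\Ccoh\geq\Cpriv$. The limit superior of the first ratio is therefore at most
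$N\ln(1+1/N)$.

For the other direction, fix $\delta\in(0,1)$ and take
$\vartheta=\delta\lambda$. As $\lambda\rightarrow0$, the expression in
\eqref{eq:adm-1} tends to $1/2$ and that in \eqref{eq:adm-2} tends to infinity,
so $\vartheta$ is eventually admissible. By \eqref{eq:main}, the limit inferior
of the first ratio is at least $\int_{\delta}^{1}\ln\frac{x+N}{x(N+1)}\,dx$. By
\eqref{eq:lower-part}, this tends to $N\ln(1+1/N)$ as $\delta\rightarrow0$.
\end{proof}

\subsection{Example: Balanced beam splitter}

Let $\eta=1/2$ and $N=\infty$, so that Bob and Eve receive identical coherent
states. The unassisted private capacity is zero, and the secret-key capacity is
one bit per channel use. For $\vartheta=0.32$, the expressions in
\eqref{eq:adm-1} and \eqref{eq:adm-2} exceed $0.001$ and $0.07$, respectively.
The term subtracted in \eqref{eq:main} is
$\lambda-\vartheta-\vartheta\ln(\lambda/\vartheta)>0.037$ nats. In the other
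direction, heterodyne detection with reverse reconciliation achieves
$2\ln2-1$ nats \cite{G05}. Converting to bits, we find that
\begin{equation}
0.557<\frac{\Ccoh(1/2,\infty)}{\ln2}<0.947.
\end{equation}

\section{Conclusion\label{sec:concl}}

This paper shows that a sender restricted to classically modulated coherent
states falls short of the secret-key capacity of the pure-loss channel, for
every transmissivity in $(0,1)$ and every positive photon budget. Neither a
quantum receiver nor two-way discussion closes the gap. Secret key agreement
thus differs from classical communication and from unassisted private
communication over the same channel, for both of which a laser is optimal.

Several questions remain. The exact value of $\Ccoh(\eta,N)$ at a fixed
transmissivity is not determined here. At high loss, the gap in
\eqref{eq:main-simple} is of order $\eta^{2}$, so it makes no claim about the
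leading term, which is linear in $\eta$. The converse is for vanishing error,
and it would be good to have a strong converse and second-order refinements in
the spirit of \cite{W17}. It would also be interesting to find the analogue of
Lemma~\ref{lem:derivatives} for a sender with a bounded amount of squeezing, in
order to quantify how much nonclassical light a given key rate requires.

\appendix

\section{Proof of the derivative formulas\label{app:derivatives}}

This appendix proves Lemma~\ref{lem:derivatives}. Both $\chi_{V}$ and $m_{V}$
are averages over the values of $V$, so it suffices to treat a constant $V$,
which we drop from the notation. Let $\alpha$ take the distinct values
$x\in\mathbb{C}^{n}$ with probabilities $p(x)>0$. Let
$\varphi_{x}\equiv|\sqrt{s}\,x\rangle$, and let $\mathcal{K}$ be the
finite-dimensional span of these linearly independent vectors. Define operators
$A_{i}$ and $\sigma(z)$ on $\mathcal{K}$ by
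\begin{equation}
A_{i}\varphi_{x}=x_{i}\varphi_{x},\qquad
\sigma(z)\equiv\sum_{x}p_{x}(z)|\varphi_{x}\rangle\langle\varphi_{x}|,\qquad
p_{x}(z)\equiv p(x)\gamma(z-\sqrt{t}\,x).
\end{equation}
The operator $\sigma=\sigma(z)$ is positive definite on $\mathcal{K}$, and
\begin{equation}
\chi(t,s)=-\int\Tr\{\sigma\ln\sigma\}\,dz-n\ln(\pi e). \label{eq:chi}
\end{equation}
Locally uniformly in $t,s>0$, its eigenvalues $r_{j}$ lie between
$e^{-|z|^{2}-C(1+|z|)}$ and $e^{-|z|^{2}+C(1+|z|)}$ for a constant $C$. All of
the integrands in the derivative calculations below therefore have Gaussian
decay. This justifies differentiation under the integral and integration by
parts, and it shows that the derivatives are continuous. Matrix elements
$A_{i,jk}$ are taken in an eigenbasis of $\sigma(z)$.

\bigskip

\textbf{The estimation error.} Compressing $X_{i}$ to $\mathcal{K}$ does not
increase either norm in \eqref{eq:risk}, so we can optimize over operators on
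$\mathcal{K}$. The contribution of one $i$ and one $z$ to
$\mathcal{R}_{\theta}(X)$ is then
\begin{equation}
\sum_{j,k}\left[\left(\theta r_{j}+(1-\theta)r_{k}\right)|X_{i,jk}|^{2}
-2r_{k}\re\big(\overline{X_{i,jk}}A_{i,jk}\big)+r_{k}|A_{i,jk}|^{2}\right].
\end{equation}
The minimizer solves $\theta\sigma X_{i}+(1-\theta)X_{i}\sigma=A_{i}\sigma$,
and so it is continuous in $z$. Completing the square gives
\begin{equation}
m(\theta)=\int\sum_{i,j,k}r_{k}|A_{i,jk}|^{2}
\left(1-\frac{r_{k}}{\theta r_{j}+(1-\theta)r_{k}}\right)dz.
\end{equation}
The sum is non-negative for each $z$, so we may integrate over $\theta$ first.
We use the familiar representation of the Kubo--Mori kernel,
\begin{equation}
d_{jk}\equiv\int_{0}^{1}\frac{d\theta}{\theta r_{j}+(1-\theta)r_{k}}
=\frac{\ln r_{j}-\ln r_{k}}{r_{j}-r_{k}},
\end{equation}
with $d_{jk}=1/r_{k}$ if $r_{j}=r_{k}$. The result is
\begin{align}
\int_{0}^{1}m(\theta)\,d\theta
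&=\E|\alpha|^{2}-\int\sum_{i,j,k}r_{k}^{2}\,d_{jk}|A_{i,jk}|^{2}\,dz,
\label{eq:int-m}\\
\int_{0}^{1}\frac{m(\theta)}{\theta}\,d\theta
&=\int\sum_{i,j,k}r_{k}|A_{i,jk}|^{2}(\ln r_{j}-\ln r_{k})\,dz.
\label{eq:int-m-theta}
\end{align}

\textbf{The derivative in $t$.} Let $\partial_{i}$ denote the complex
derivative $\partial/\partial z_{i}$. Differentiating $p_{x}(z)$, we find that
\begin{equation}
\frac{\partial\sigma}{\partial t}=-\frac{1}{2\sqrt{t}}\sum_{i}
\left[\partial_{i}(A_{i}\sigma)+\big(\partial_{i}(A_{i}\sigma)\big)^{\dag}\right],
\qquad
\partial_{i}\sigma=-\bar{z}_{i}\sigma+\sqrt{t}\,\sigma A_{i}^{\dag}.
\end{equation}
The derivative of the matrix logarithm multiplies matrix elements by $d_{jk}$.
Since $\int\Tr\{\sigma\}\,dz=1$, differentiating \eqref{eq:chi} and integrating
by parts gives
\begin{align}
\frac{\partial\chi}{\partial t}
&=-\frac{1}{\sqrt{t}}\re\sum_{i}\int\Tr\{A_{i}\sigma\,\partial_{i}\ln\sigma\}\,dz\\
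&=\frac{1}{\sqrt{t}}\re\sum_{i}\int\bar{z}_{i}\Tr\{A_{i}\sigma\}\,dz
-\int\sum_{i,j,k}r_{k}^{2}\,d_{jk}|A_{i,jk}|^{2}\,dz.
\end{align}
The first term equals $\E|\alpha|^{2}$, so this agrees with \eqref{eq:int-m}.

\bigskip

\textbf{The derivative in $s$.} The space $\mathcal{K}$ moves with $s$, so we
pass to the Gram matrix. Fix $z$, let $\{e_{x}\}$ be an orthonormal basis
indexed by the values of $\alpha$, and define
$Se_{x}\equiv\sqrt{p_{x}(z)}\,\varphi_{x}$ and $D_{i}e_{x}\equiv x_{i}e_{x}$.
Then $\sigma=SS^{\dag}$ and $A_{i}S=SD_{i}$. The matrix
$\Gamma\equiv S^{\dag}S$ has the same eigenvalues as $\sigma$, and its entries
are
\begin{equation}
\Gamma_{xx^{\prime}}=\sqrt{p_{x}(z)p_{x^{\prime}}(z)}\,
\exp\Big(s\sum_{i}\big[\bar{x}_{i}x_{i}^{\prime}
-\tfrac{1}{2}|x_{i}|^{2}-\tfrac{1}{2}|x_{i}^{\prime}|^{2}\big]\Big).
\end{equation}
Its trace does not depend on $s$, and
$\partial\Gamma/\partial s=\sum_{i}\big[D_{i}^{\dag}\Gamma D_{i}
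-\frac{1}{2}(D_{i}D_{i}^{\dag}\Gamma+\Gamma D_{i}D_{i}^{\dag})\big]$. Using
$S\ln\Gamma=(\ln\sigma)S$, we get
\begin{align}
-\frac{\partial}{\partial s}\Tr\{\Gamma\ln\Gamma\}
&=\sum_{i}\left[\Tr\{D_{i}D_{i}^{\dag}\Gamma\ln\Gamma\}
-\Tr\{D_{i}^{\dag}\Gamma D_{i}\ln\Gamma\}\right]\\
&=\sum_{i}\left[\Tr\{A_{i}\sigma A_{i}^{\dag}\ln\sigma\}
-\Tr\{A_{i}^{\dag}A_{i}\sigma\ln\sigma\}\right].
\end{align}
The last line is the integrand in \eqref{eq:int-m-theta}. Integrating over $z$
completes the proof.

\end{document}
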